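# Generic Class Imbalance Reveals the Label-Relevant Linear Features to Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) is known empirically to tolerate class imbalance. We prove that imbalance can also supply the information about the labels that the learner lacks. Our classes are nonparametric, and no assumption ties them to clusters or augmentations.

First, suppose that the classes have finite moment generating functions. For almost every vector of class frequencies, whenever a linear map splits the unlabeled distribution into two independent parts, one part carries all the label information. Second, suppose that the classes have bounded moments and nondegenerate covariances, and that their frequencies have independent continuous random perturbations. Then a SimSiam-like loss with a polynomial predictor learns a linear representation that drops at least as many dimensions as there are of Gaussian nuisance. On every class above a chosen frequency, a linear probe on this representation matches the squared loss of any linear probe on the raw input up to a factor $1+\epsilon$. Time and sample size are polynomial for fixed $\epsilon$. Third, both statements can fail on balanced data even with infinitely many examples, and an exponential dependence on $1/\epsilon$ is necessary.

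## 1 Introduction

Unlabeled data rarely contain their classes in equal proportions. Liu et al. (2021) found that self-supervised representations suffer much less from this than supervised ones. They attributed the difference to features that SSL learns from frequent classes and transfers to rare ones, and they proved that such features are learned on one three-class distribution. Lechtenbörger et al. (2027) have since reported that long-tailed pre-training data can outperform balanced data of the same size.

It remains unclear what class frequencies do to a label-free learner on general distributions. Guarantees for SSL typically assume that the unlabeled data already point to the labels, through clusters in an augmentation graph or redundant views (HaoChen et al., 2021; Tosh et al., 2021). Some such assumption seems unavoidable, since a learner without labels has no evident reason to prefer one feature to another.

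In this work, we show that for linear representations, generic class frequencies can take the place of that assumption. Changing the frequency of a class changes the input distribution along the features that identify the class. At special frequencies the contributions of the classes cancel, and the features disappear from the unlabeled data. Balanced data produce such cancellations naturally when the classes are symmetric copies of one another. We prove that at generic frequencies no cancellation hides any part of the label information.

Why does this need more than a genericity argument? A fixed direction can be hidden only at special frequencies, but the hidden direction may move as the frequencies move. This does happen for signed measures. Our proofs differentiate in the frequencies to determine how a hidden direction can move, and then exclude the motion using the nonnegativity of probability.

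We make three contributions. (1) For almost all frequencies, the smallest linear factor carrying the label is one of the independent blocks of the unlabeled distribution, whatever the law of the nuisance (Theorem 2.1 and Corollary 2.2, under finite moment generating functions). (2) Under moment bounds and random frequencies, an SSL loss compresses away Gaussian nuisance and preserves every linear probe up to a factor $1+\epsilon$ in loss, in polynomial time for fixed $\epsilon$ (Theorem 3.1). (3) No label-free method has this guarantee on balanced data, and none has it with $e^{o(1/\epsilon)}$ examples (Section 3.2).

## 2 What Imbalanced Data Reveal Without Labels

### 2.1 Problem Formulation

**Pre-training distributions.** As in Liu et al. (2021), we fix class-conditional distributions $P_1,\dots,P_C$ on $\mathbb R^d$, with $C\ge2$, and vary their frequencies $p=(p_1,\dots,p_C)$, all positive. The learner sees inputs from $P^p=\sum_c p_cP_c$ and never sees the label $y$. The imbalance ratio is $r=\min_c p_c/\max_c p_c$. We write $\mathbb E_c$ for expectation under $P_c$. The inputs may themselves be the outputs of a frozen network.

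**Label factors and nuisance.** A *splitting* is an invertible linear map $x\mapsto(s,\zeta)$. We call $\zeta$ *nuisance* if it is independent of the pair $(s,y)$. This property does not depend on $p$. In that case $s$ is a *label factor*, and no classifier loses accuracy by seeing $s$ in place of $x$.

Let $k$ be the smallest dimension of a label factor whose nuisance is Gaussian. The mean, covariance and position of this nuisance are unknown. We always have $k\le d$, and the toy model of Liu et al. has $k=2$.

**Evaluation.** A *probe* is an affine function of the representation. We evaluate probes on each class separately, which covers in-domain evaluation on balanced data. Our benchmark is any probe on the raw input. It includes the best probe on a supervised linear representation trained on unlimited balanced data.

### 2.2 Results: Almost Every Imbalance Exposes the Label Factor

**Theorem 2.1.** *Suppose that each $P_c$ has a moment generating function that is finite on all of $\mathbb R^d$. For every $p$ outside the zero set of a nonzero polynomial on the simplex, the following holds for every splitting $(s,\zeta)$ whose two parts are independent under $P^p$.*

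1. *At least one of the two parts is nuisance.*
2. *If $\zeta$ is Gaussian under $P^p$, then $\zeta$ is nuisance.*

The hypotheses on the splitting involve only unlabeled data, while the conclusions concern the labels.

Call a random vector *irreducible* if no splitting has two nontrivial independent parts. A vector with finite nonsingular covariance decomposes linearly into mutually independent irreducible blocks. The non-Gaussian blocks are unique up to order and invertible linear maps within each block (Gutch and Theis, 2012).

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose that $P^p$ has nonsingular covariance and that the classes are not all identical. Then every label factor of minimal dimension is one of the non-Gaussian irreducible blocks of $P^p$.*

Labels are thus needed only to choose among at most $d$ blocks. If the nuisance is Gaussian, there is nothing to choose. Both proofs are in Appendix A.

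**Balanced vs. imbalanced.** Let $x$ be uniform on $[-1,1]^d$, and let $y$ be the product of the signs of a set $S$ of at least two coordinates. On balanced data all coordinates are independent, whatever $S$ is, and part 1 fails. Any imbalance makes the coordinates in $S$ dependent. Part 2 fails on balanced data when a standard Gaussian is cut into two classes by a hyperplane through the origin.

Balance is not the only possible exception: any fixed $p$ is defeated by cutting a Gaussian into slabs of masses $p_c$. What helps is imbalance that has not been tuned to the classes.

## 3 Learning the Features from Finite Data

### 3.1 A Guarantee for Nonparametric Classes

**Data distribution.** For an integer $m$ fixed below and some $\kappa\ge1$, we assume
$$\mathbb E_c\|x\|^{2m}\le\kappa^m,\qquad \operatorname{Cov}_c(x)\succeq I/\kappa\qquad\text{for every class }c. \tag{1}$$
The frequencies are $p_c=\omega_c/\sum_{c'}\omega_{c'}$. The weights $\omega_c$ are independent, and each $\log\omega_c$ has a density bounded by $1/\sigma$, where $\sigma\in(0,1]$. Independent Pareto weights qualify. So does any fixed profile whose entries are multiplied by $e^{\sigma U_c}$, with $U_c$ independent and uniform on $[0,1]$.

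**Algorithm formulation.** Whiten the $n$ unlabeled examples with their empirical mean and covariance, setting $z=\hat\Sigma^{-1/2}(x-\hat\mu)$. Form the positive pair $(z-\xi,z+\xi)$ with $\xi\sim\mathcal N(0,I)$. Let $\psi$ list the monomials of degree at most $m-1$. We minimize
$$-\hat{\mathbb E}\big[(W(z-\xi))^\top V\psi(z+\xi)\big]+\tfrac12\|W^\top V\|_F^2+\tfrac\tau2\big(\|W\|_F^2+\|V\|_F^2\big) \tag{2}$$
over an encoder $W\in\mathbb R^{d\times d}$ and a predictor matrix $V$. The expectation is over the dataset and $\xi$. The representation is $Wz$.

This is the SimSiam-like loss of Liu et al. (2021) with three changes: opposite noise in the two views, a polynomial predictor, and weight decay. One singular value decomposition gives a global minimizer. For standard Gaussian $z$ the two views are independent, as in the characterization of Kac (1939), so the encoder has no reason to keep Gaussian nuisance.

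**Main intuitions.** We must show that the encoder keeps everything that matters. Let $\phi$ be the standard Gaussian density, and consider the signed densities $\phi(x)(1+\langle\mu_c,x\rangle)$. Their mixture depends only on the vector $\sum_c p_c\mu_c$. It therefore hides all other directions at every $p$.

We show that such linear tilts are the only obstruction. Along a discarded direction, every class has almost no Hermite components of degree two or more. A linear tilt eventually makes a density negative, and moments of order $m$ detect this unless the tilt is $O(1/\sqrt m)$. The remaining tilt is too small to help a probe much.

**Theorem 3.1.** *Fix an integer $a\ge1$ and $\epsilon,\delta,p_0\in(0,1)$. Let $m=2a+2\max\{16a,\lceil6/\epsilon\rceil\}$. Assume (1) and random frequencies as above. There are $\tau$ and $n_0$, depending only on these parameters, with*
$$1/\tau,\ n_0\ \le\ (md\kappa)^{O(m)}\Big(\frac{C}{\sigma p_0\delta}\Big)^{O(1)},$$
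*such that for $n\ge n_0$, with probability at least $1-\delta$ over the frequencies and the sample, every global minimizer of (2) satisfies the following.*

1. *The rank of $W$ is at most $k$.*
2. *There is a linear map $\ell\mapsto\hat\ell$, fixing constants, from affine functions of $x$ to affine functions of $Wz$ such that*
$$\mathbb E_c\big[\hat\ell^{\,2a}\big]\le(1+\epsilon)\,\mathbb E_c\big[\ell^{2a}\big]$$
*for every $\ell$ and every class with $p_c\ge p_0$.*

*A minimizer can be computed in time $n\,(md)^{O(m)}$.*

The proof is in Appendix B. Taking $p_0=r/C$ covers every class whenever the imbalance ratio is at least $r$. For larger $p_0$, the bound does not depend on how rare the remaining classes are.

**Consequences for probes.** Take $a=1$, any target vectors $t_1,\dots,t_C$, and any vector-valued probe $\ell$. Applying the theorem coordinatewise to $\ell-t_c$ gives
$$\mathbb E_c\|\hat\ell-t_c\|^2\le(1+\epsilon)\,\mathbb E_c\|\ell-t_c\|^2 .$$
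One probe $\hat\ell$ thus competes with the supervised optimum on all covered classes at once.

Larger $a$ gives top-1 accuracy. Suppose that affine scores $\ell_1,\dots,\ell_C$ satisfy $1\le\ell_y(x)-\ell_c(x)\le R$ almost surely for all $c\ne y$. Apply the theorem to $1-(\ell_y-\ell_c)/R$, followed by Markov's inequality and a union bound over $c$. The scores $\hat\ell_c$ then have top-1 error at most $2Ce^{-2a/R}$ on every covered class.

### 3.2 Limits Without Imbalance or Enough Data

**Proposition 3.2.** *Let $u$ be a uniformly random unit vector. Let the two classes be $\mathcal N(0,I)$ conditioned on the sign of $\langle u,x\rangle$, so that $k=1$ and (1) holds with $\kappa=O(d+m)$.*

1. *On balanced data of any size, every label-free linear representation of rank at most $k'$ has expected balanced accuracy at most $\frac12+\frac12\sqrt{k'/d}$, with any classifier on top.*
2. *If the conclusion of Theorem 3.1 holds with $a=1$ and covers both classes, the learned representation has rank one and admits a probe with balanced accuracy at least $1-\sqrt\epsilon/2$.*

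The balanced-minus-imbalanced accuracy gap, which Liu et al. observed to be small for SSL, can therefore be close to $-1/2$.

A supervised learner cannot benefit in this way. With probability $1-\delta$, a balanced labeled sample of size $O(C(n+\log(C/\delta)))$ contains $n$ examples of every class. It can then simulate $n$ labeled examples at any frequencies.

**Proposition 3.3.** *Let $\epsilon\le1/56$ and $d\ge17$. There is a random family of four classes, with $k\le2$ and $\kappa=O(d+m)$, such that the following holds for every frequency vector. Any label-free algorithm that uses at most $e^{1/(28\epsilon)}/8$ examples and outputs a linear representation of rank at most $(d-1)/8$ fails with probability at least $1/2$: its best probe has balanced one-hot squared loss above $1+\epsilon$ times that of the best probe on the raw input.*

Both proofs are in Appendix C.

## 4 Related Work

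### 4.1 Self-supervised Learning with Dataset Imbalance

Following Liu et al. (2021), much work has treated imbalance as a source of harm. Jiang et al. (2021) and Assran et al. (2023) documented cases where it degrades SSL, and Liao et al. (2026) analyzed its effect on contrastive training dynamics. Lechtenbörger et al. (2027) observed gains from long tails and attributed them to having more examples of the frequent classes. Our mechanism is different, since it persists with infinite data, and we do not claim that it explains their experiments.

Variation in class proportions across *several* unlabeled datasets is a known source of supervision (Bonnet-Guerrini et al., 2026), related to time-contrastive learning (Hyvärinen and Morioka, 2016). We use one dataset with unknown proportions.

### 4.2 Finding Discriminative Directions Without Labels

The closest results concern parametric or elliptical mixtures. Brubaker and Vempala (2008) used imbalance to separate Gaussian components. Tyler et al. (2009) recovered Fisher's subspace for elliptical classes with a common scatter, provided that a certain eigenvalue coincidence does not occur. Becquart et al. (2024) studied that coincidence in special cases and numerically, and concluded that it seems rare. Our theorems prove a statement of this kind for nonparametric classes, whose individual distributions cannot be identified from the mixture.

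Diakonikolas et al. (2025) proved a quasi-polynomial statistical query lower bound for exactly balanced Gaussian mixtures. The smoothed analyses of Bhaskara et al. (2014) and Ge et al. (2015) perturb the component parameters, whereas we leave the classes unchanged.

Our estimator is a form of non-Gaussian component analysis based on Stein's identity (Blanchard et al., 2006). That literature recovers directions assumed to be non-Gaussian (Tan and Vershynin, 2018; Goyal and Shetty, 2019). Our contribution is to show that the directions such a method misses are of little use for the labels.

Three classical ideas enter the proofs. Differentiating a moving null vector goes back to Gordan and Noether (1876). Lemma B.1 is in the spirit of the estimate of Wegner (1981). The first linear system in Appendix A is the center of a form in the sense of Harrison (1975).

## 5 Conclusion

Generic class frequencies make the label-relevant linear features visible in unlabeled data, and exact balancing can erase them.

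Several questions remain open. Our finite-sample theorem compresses only Gaussian nuisance; for general nuisance we prove identifiability but no rate. The encoders are linear and the exponents are large. The frequencies must have a continuous random component, so a random permutation of a fixed long-tailed profile is not covered. We also do not know whether standard deep SSL methods use this signal.

## References

- M. Assran et al. The hidden uniform cluster prior in self-supervised learning. ICLR, 2023.
- C. Becquart, A. Archimbaud, A. Ruiz-Gazen, L. Prilć, K. Nordhausen. Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups. arXiv:2409.17631, 2024.
- A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
- G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. JMLR, 2006.
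- R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen, V. Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943, 2026.
- S. C. Brubaker, S. Vempala. Isotropic PCA and affine-invariant clustering. FOCS, 2008.
- J.-F. Cai, E. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. SIAM J. Optim., 2010.
- I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee, T. Pittas. On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251, 2025.
- R. Ge, Q. Huang, S. Kakade. Learning mixtures of Gaussians in high dimensions. STOC, 2015.
- P. Gordan, M. Noether. Über die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. Math. Ann., 1876.
- N. Goyal, A. Shetty. Non-Gaussian component analysis using entropy methods. STOC, 2019.
- H. Gutch, F. Theis. Uniqueness of linear factorizations into independent subspaces. J. Multivariate Anal., 2012.
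- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- D. Harrison. A Grothendieck ring of higher degree forms. J. Algebra, 1975.
- A. Hyvärinen, H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. NeurIPS, 2016.
- Z. Jiang, T. Chen, B. Mortazavi, Z. Wang. Self-damaging contrastive learning. ICML, 2021.
- M. Kac. On a characterization of the normal distribution. Amer. J. Math., 1939.
- N. Lechtenbörger, P. Hirsch, L. Mais, D. Kainmueller. Depth beats breadth: rethinking data curation for SSL. arXiv:2612.40846, 2027.
- H. Liao, Y. Zhou, S. Zhang, M. Wang, S. Zhang. Theoretical analysis of contrastive learning under imbalanced data. arXiv:2602.10357, 2026.
- H. Liu, J. HaoChen, A. Gaidon, T. Ma. Self-supervised learning is more robust to dataset imbalance. arXiv:2110.05025, 2021.
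- Y. S. Tan, R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. COLT, 2018.
- C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.
- D. Tyler, F. Critchley, L. Dümbgen, H. Oja. Invariant co-ordinate selection. J. R. Stat. Soc. B, 2009.
- F. Wegner. Bounds on the density of states in disordered systems. Z. Phys. B, 1981.

## A Proof of Theorem 2.1

Call a function of $(u,v)$ *additive* if it is the sum of a function of $u$ and a function of $v$. We begin with a lemma about bounded functions.

**Lemma A.1.** *Let $S(u,v)$ be smooth and bounded on a product of two Euclidean spaces. If the mixed Hessian $\nabla^2_{uv}S$ is additive, then $S$ is additive.*

*Proof.* Write $\nabla^2_{uv}S=\Phi(u)+\Psi(v)$. The bounded function
$$\Gamma(u,v)=S(u,v)-S(u,0)-S(0,v)+S(0,0)=\int_0^1\!\!\int_0^1u^\top\big(\Phi(\alpha u)+\Psi(\beta v)\big)v\,d\alpha\,d\beta$$
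is the sum of a function linear in $v$ and a function linear in $u$. Each summand, and hence $\Gamma$, satisfies
$$\lambda^2\Gamma(u,v)=\lambda\Gamma(\lambda u,v)+\lambda\Gamma(u,\lambda v)-\Gamma(\lambda u,\lambda v).$$
Dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $\Gamma=0$. ∎

*Proof of Theorem 2.1.* Let $M_c$ be the moment generating function of $P_c$. Put $M^p=\sum_c p_cM_c$ and $H_p(w)=\nabla^2\log M^p(w)$. Consider two linear systems, in a matrix $X$ and in a vector $e$:
$$XH_p(w)=H_p(w)X^\top\ \ \text{for all }w,\qquad\qquad \big(H_p(w)-H_p(0)\big)e=0\ \ \text{for all }w.$$

Since $H_p$ is real analytic in $w$, each system is equivalent to countably many linear equations whose coefficients are linear combinations of cumulants of $P^p$. These coefficients are polynomials in $p$. For each system, choose a minor of maximal size that does not vanish identically on the simplex, taking the empty minor to be 1. The exceptional set is the zero set of the product of the two minors.

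Fix $p$ outside this set. Near $p$, the rows of each chosen minor span all the equations of its system. By Cramer's rule, every solution at $p$ extends to a smooth family of solutions at nearby frequencies. This property is preserved by linear changes of coordinates, so we may take $x=(s,\zeta)$ and write $w=(u,v)$ accordingly.

For $\theta\in\mathbb R^C$ with $\sum_c\theta_c=0$, let $\rho=\sum_c\theta_cM_c/M^p$. Since $0\le M_c/M^p\le1/p_c$, the function $\rho$ is bounded. With $H=H_p$, the identity $\log M^{p+t\theta}=\log M^p+\log(1+t\rho)$ gives, for each $w$,
$$H_{p+t\theta}=H+t\nabla^2\rho-\tfrac{t^2}{2}\nabla^2(\rho^2)+O(t^3).$$

*Part 1.* Independence means that $H(u,v)=\operatorname{diag}(H_1(u),H_2(v))$. So $X_0=\operatorname{diag}(I,0)$ solves the first system. Extend it to a solution $X_0+tX_1+t^2X_2+O(t^3)$ at $p+t\theta$. The upper right blocks of the coefficients of $t$ and $t^2$ give
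$$\nabla^2_{uv}\rho=-\big[X_1H-HX_1^\top\big]_{uv},$$
$$\tfrac12\nabla^2_{uv}(\rho^2)=\big[X_1\nabla^2\rho-\nabla^2\rho\,X_1^\top+X_2H-HX_2^\top\big]_{uv}.$$

The first right side is additive, so Lemma A.1 gives $\rho=\rho_1(u)+\rho_2(v)$. The second right side is then additive as well, so Lemma A.1 shows that $\rho^2$ is additive. Hence $\nabla\rho_1(u)\nabla\rho_2(v)^\top=0$ everywhere, and $\rho$ depends on only one of $u$ and $v$.

The vectors $\theta$ for which $\rho$ depends only on $u$ form a subspace, and likewise for $v$. A real vector space is not a union of two proper subspaces. So one alternative holds for all $\theta$, say the first. Taking $\theta$ to be the $c$-th basis vector minus $p$ shows that $M_c/M^p$ depends only on $u$. Therefore
$$M_c(u,v)=M_c(u,0)\,M^p(0,v)\qquad\text{for all }c,$$
which says that $\zeta$ is nuisance.

*Part 2.* If $\zeta$ is Gaussian, then $H_2$ is constant, and every $e=(0,e')$ solves the second system. Extend it to $e+te_1+O(t^2)$. The coefficient of $t$ gives
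$$\big(\nabla^2\rho(w)-\nabla^2\rho(0)\big)e+\big(H(w)-H(0)\big)e_1=0.$$
Multiplying by $e^\top$ removes the second term, so $\partial_e^2\rho$ is constant. On each line parallel to $e$, the function $\rho$ is then a bounded quadratic, hence constant. Thus $\rho$ depends only on $u$, and we conclude as in part 1. ∎

*Proof of Corollary 2.2.* Let $s$ be a label factor of minimal dimension, with nuisance $\zeta$. It is nontrivial because the classes differ.

Suppose that $s$ splits into nontrivial independent parts $s_1,s_2$. Apply part 1 to $s_1$ and $(s_2,\zeta)$. If $(s_2,\zeta)$ is nuisance, then $s_1$ is a smaller label factor. If $s_1$ is nuisance, then $(s_1,\zeta)$ is independent of $(s_2,y)$, and $s_2$ is a smaller label factor. So $s$ is irreducible.

If $s$ were Gaussian, part 2 would make both $s$ and $\zeta$ nuisance, and the classes would coincide. Decomposing $\zeta$ into irreducible blocks and applying the uniqueness theorem finishes the proof. ∎

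## B Proof of Theorem 3.1

Throughout, $A$ denotes a quantity bounded by $(md\kappa)^{O(m)}$ that may change from line to line. Let $\mathcal P_i$ be the polynomials of degree at most $i$, with the Euclidean norm on monomial coefficients. On degrees up to $m$, multiplication, differentiation and each $\mathbb E_c$ have norm at most $A$.

The first lemma says that an approximate null vector of a matrix pencil can usually be continued to second order. Its constant does not depend on the tolerance $\tau$.

**Lemma B.1.** *Let $F_t=F_0+tF'$ be real matrices with $N$ columns, let $\tau,\eta\in(0,1)$, and put $\Lambda=128N^4/\eta$. There is a set $\mathcal E\subset\mathbb R$ of measure at most $\eta$ with the following property. If $t\notin\mathcal E$, $\|u_0\|\le1$ and $\|F_tu_0\|\le\tau$, then there are $u_1,u_2$ with*
$$\|u_i\|\le\Lambda^i,\qquad\|F_tu_i+F'u_{i-1}\|\le\Lambda^i\tau\qquad(i=1,2).$$

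*Proof.* Let $J_t$ be the matrix obtained by stacking $\tau I$ on $F_t$. The polynomial $\Delta(t)=\det(J_t^\top J_t)$ is positive on $\mathbb R$ and has degree at most $2N$. Let $\mathcal E$ consist of the points within $\eta/(4N)$ of the real part of a root of $\Delta$.

Fix $t\notin\mathcal E$ and put $h=\eta/(8N^2)$. For $|t'-t|\le h$, factoring $\Delta$ gives $\Delta(t')/\Delta(t)\le(1+\frac1{2N})^{2N}\le e$. Define
$$u(t')=\Delta(t)^{-1}\operatorname{adj}(J_{t'}^\top J_{t'})\,J_{t'}^\top J_tu_0,\qquad Y(t')=J_{t'}u(t').$$
Then $u(t)=u_0$, and $Y$ is a vector polynomial of degree at most $2N$. Moreover, $Y(t')$ is $\Delta(t')/\Delta(t)$ times the orthogonal projection of $J_tu_0$ onto the range of $J_{t'}$. Hence $\|Y(t')\|\le e\sqrt2\,\tau\le4\tau$ for $|t'-t|\le h$.

By Markov's inequality for polynomials, differentiation increases the supremum on this interval by a factor of at most $(2N)^2/h=\Lambda/4$. So $\|Y'(t)\|\le\Lambda\tau$ and $\|Y''(t)\|\le\Lambda^2\tau$. Take $u_1=u'(t)$ and $u_2=u''(t)/2$. The claim follows from
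$$Y'(t)=(\tau u_1,\ F_tu_1+F'u_0),\qquad \tfrac12Y''(t)=(\tau u_2,\ F_tu_2+F'u_1).\qquad∎$$

We apply this to *Stein operators*, which act on polynomials by
$$Dq=(\langle\alpha,x\rangle+\gamma)\,q-\partial_\beta q .$$
They form a space of dimension $2d+1$, normed by $\|D\|^2=\|\alpha\|^2+\|\beta\|^2+\gamma^2$. The commutator $D\tilde D-\tilde DD$ is the scalar $\langle\alpha,\tilde\beta\rangle-\langle\tilde\alpha,\beta\rangle$, whose size is at most $\|D\|\|\tilde D\|$.

The next lemma passes from a mixture to one of its components: if $D$ annihilates the mixture, then $D^2$ annihilates the component.

**Lemma B.2.** *Let $m\ge4$ and $\tau,\eta\in(0,1)$. Let $L_0,L_1$ be expectations under two distributions with $\mathbb E\|x\|^{2m}\le\kappa^m$, and put $L_t=(1-t)L_0+tL_1$. For all $t\in[0,1]$ outside a set of measure at most $\eta$, the following holds. If $\|D\|\le1$ and $|L_t(Dq)|\le\tau\|q\|$ on $\mathcal P_{m-1}$, then*
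$$|L_1(D^2q)|\le A\,\eta^{-1}\sqrt\tau\,\|q\|\qquad\text{on }\mathcal P_{m-2}.$$

*Proof.* Write $L=L_t$ and $L'=L_1-L_0$. Apply Lemma B.1 to the map sending $D$ to the functional $q\mapsto L_t(Dq)$ on $\mathcal P_{m-1}$. Here $\Lambda\le A/\eta$. We obtain Stein operators $D_1,D_2$ with $\|D_i\|\le\Lambda^i$ such that, on $\mathcal P_{m-1}$,
$$|L(Dq)|\le\tau\|q\|,\tag{3}$$
$$|L(D_1q)+L'(Dq)|\le\Lambda\tau\|q\|,\tag{4}$$
$$|L(D_2q)+L'(D_1q)|\le\Lambda^2\tau\|q\|.\tag{5}$$
Let $b_i=DD_i-D_iD$, a scalar with $|b_i|\le\Lambda^i$.

For $q\in\mathcal P_{m-2}$, apply (4) to $Dq$, substitute $D_1D=DD_1-b_1$, and apply (3) to $D_1q$. This gives
$$|L'(D^2q)-b_1L(q)|\le A\Lambda\tau\|q\|.\tag{6}$$

To bound $b_1$, apply (5) to the cubic $D^31$, using $D_iD^3=D^3D_i-3b_iD^2$. The first term is
$$L(D_2D^31)=L\big(D[D^2D_21-3b_2D1]\big),$$
which has size at most $A\Lambda^2\tau$ by (3). The second term is $L'(D^2q_0)$, where $q_0=DD_11-3b_1$ is a quadratic of norm at most $A\Lambda$. By (6), this term is within $A\Lambda^2\tau$ of
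$$b_1L(q_0)=b_1L(DD_11)-3b_1^2 .$$
By (3), $|b_1L(DD_11)|\le A\Lambda^2\tau$. Combining these bounds with (5) yields $b_1^2\le A\Lambda^2\tau$.

Now (6) gives $|L'(D^2q)|\le A\Lambda\sqrt\tau\|q\|$. Since $L_1=L+(1-t)L'$, one more use of (3) finishes the proof. ∎

We next describe what the algorithm discards. Let $\Pi$ project onto the row span of $W$. For $v\in\mathbb R^d$, write $D_vq=\langle v,z\rangle q-\partial_vq$, with the derivative taken in the whitened variable $z$.

**Lemma B.3.** *Let $0<\epsilon_0\le\sigma p_0\delta/(2C)$, $\tau=\epsilon_0^6$, and $n\ge A/(\delta\tau^2)$ for a large enough $A$. With probability at least $1-\delta$, we have $I/(2\kappa)\preceq\hat\Sigma\preceq2\kappa I$ and $\|\hat\mu\|\le2\sqrt\kappa$, and every global minimizer satisfies the following. Its rank is at most $k$, and*
$$|\mathbb E_c[D_v^2q]|\le A\epsilon_0\|q\|$$
*for all unit $v$ with $\Pi v=0$, all $q\in\mathcal P_{m-2}$, and all classes with $p_c\ge p_0$.*

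*Proof.* **Sampling error.** Let $L$ be expectation under $P^p$. The vector of empirical moments of degree at most $m$ has expected squared error at most $(m+1)\kappa^m/n$. So with probability at least $1-\delta/2$,
$$|\hat{\mathbb E}q-Lq|\le\nu\|q\|\quad\text{on }\mathcal P_m,$$
where $\nu=\tau/A_1$ and $A_1\le(md\kappa)^{O(m)}$ can be taken as large as needed.

By (1), the mean and covariance of $P^p$ satisfy $\|\mu\|\le\sqrt\kappa$ and $I/\kappa\preceq\Sigma\preceq\kappa I$. Their empirical versions are within $A\nu$ of them, which gives the stated bounds. In particular, passing between $x$ and $z$ changes norms on $\mathcal P_m$ by a factor of at most $A$.

**The minimizer.** Let $\hat B=\hat{\mathbb E}[(z-\xi)\psi(z+\xi)^\top]$. Up to a constant, (2) equals
$$\tfrac12\|W^\top V-\hat B\|_F^2+\tfrac\tau2(\|W\|_F^2+\|V\|_F^2).$$
Among factorizations of $X=W^\top V$, the minimum of the last term is $\tau\|X\|_*$. So the optimal $X$ is obtained by soft-thresholding the singular values of $\hat B$ at $\tau$ (Cai et al., 2010). Projecting the rows of $W$ onto the column span of $X$ preserves $X$, so at a minimizer they already lie in that span. Thus $\Pi$ projects onto the left singular vectors of $\hat B$ with singular value above $\tau$.

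Let $Tq(z)=\mathbb E_\xi\,q(z+\xi)$. This is the exponential of half the Laplacian, so $T$ and $T^{-1}$ have norm at most $A$ on $\mathcal P_{m-1}$. If $q$ has coefficient vector $\vartheta$, Gaussian integration by parts gives $v^\top\hat B\vartheta=\hat{\mathbb E}[D_vTq]$. This formula computes $\hat B$ within the claimed running time. It also shows that
$$\|\hat B^\top v\|\quad\text{and}\quad\sup_{q\in\mathcal P_{m-1},\,\|q\|\le1}|\hat{\mathbb E}[D_vq]|\quad\text{agree up to a factor }A.\tag{7}$$

**The rank.** There is a $(d-k)$-dimensional space of vectors $w$ for which $\langle w,x\rangle$ is a linear function of the Gaussian nuisance. For such $w$, Stein's identity gives
$$L\big(\langle w,x-\mu\rangle q-\partial_{\Sigma w}q\big)=0 .$$
For $v=\hat\Sigma^{1/2}w$, the operator $D_v$ in the variable $x$ is $\langle w,x-\hat\mu\rangle-\partial_{\hat\Sigma w}$. It is within $A\nu\|v\|$ of the operator above. By (7),
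$$\|\hat B^\top v\|\le A\nu\|v\|\le\tau\|v\|$$
on a space of dimension $d-k$. Hence at most $k$ singular values exceed $\tau$.

**The discarded directions.** If $v$ is a unit vector with $\Pi v=0$, then $\|\hat B^\top v\|\le\tau$. By (7), $|L(D_vq)|\le A\tau\|q\|$ on $\mathcal P_{m-1}$. In the variable $x$, $D_v$ is a Stein operator of norm at most $A$. So $D_v/A$ meets the hypothesis of Lemma B.2.

Fix a class $c$ and condition on the other weights. Let $L_1=\mathbb E_c$, and let $L_0$ be expectation under the normalized mixture of the other classes. Then $L=L_t$ with $t=p_c$. Since $\log\frac t{1-t}$ is a translate of $\log\omega_c$, the density of $t$ is at most $1/(\sigma t(1-t))$.

Apply Lemma B.2 with $\eta=\epsilon_0^2$. Its exceptional set does not depend on $\omega_c$ or on the sample. The probability that $t$ lies in both this set and $[p_0,1-\epsilon_0]$ is at most $\epsilon_0/(\sigma p_0)$. A union bound over classes costs at most $\delta/2$.

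Outside this event, if $p_0\le t\le1-\epsilon_0$, the lemma gives the bound $A\eta^{-1}\sqrt\tau\|q\|=A\epsilon_0\|q\|$. If $t>1-\epsilon_0$, the same bound follows directly from $L_1=L+(1-t)(L_1-L_0)$. ∎

It remains to control the linear tilt, which is where nonnegativity is used.

*Proof of Theorem 3.1.* Let $j=\max\{16a,\lceil6/\epsilon\rceil\}$, so that $m=2a+2j$. Work on the event of Lemma B.3, which gives part 1.

For $\ell=\langle w,z\rangle+b$, define $\hat\ell=\langle\Pi w,z\rangle+b$. This map is linear and fixes constants, and $\hat\ell$ is an affine function of $Wz$. If $\Pi w=w$ there is nothing to prove. Otherwise write
$$\ell=f+\lambda g,\qquad f=\hat\ell,\qquad g=\langle v,z\rangle,$$
where $\lambda>0$ and $v$ is a unit vector with $\Pi v=0$.

Fix a class with $p_c\ge p_0$. We have $\operatorname{Cov}_c(z)\succeq I/(2\kappa^2)$ and $\|\mathbb E_cz\|\le5\kappa$. Hence $\|w\|+|b|\le11\kappa^2(\mathbb E_c\ell^2)^{1/2}$, and so
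$$(\|w\|+|b|)^{2a}\le A\,\mathbb E_c\ell^{2a}.\tag{8}$$

Write $X\simeq Y$ if $|\mathbb E_cX-\mathbb E_cY|\le A\epsilon_0\,\mathbb E_c\ell^{2a}$. Let $\mathrm{He}_i$ be the monic Hermite polynomials. Since $\partial_vf=0$, every polynomial $Q$ in $f$ satisfies
$$D_v^2\big(\mathrm{He}_{i-2}(g)\,Q\big)=\mathrm{He}_i(g)\,Q .$$
Suppose that $Q$ is homogeneous of degree $2a$ in $(f,\lambda)$ with coefficients at most $A$. Then Lemma B.3 and (8) give
$$\mathrm{He}_i(g)\,Q\simeq0\qquad(2\le i\le2j).\tag{9}$$

Expand $(f+\lambda g)^{2a}$ in Hermite polynomials of $g$. By (9), only the terms of degree zero and one matter:
$$\ell^{2a}\simeq T_0+T_++Ug,\qquad T_+=\sum_{i=1}^aT_i,\qquad U=\sum_{i=0}^{a-1}U_i,\tag{10}$$
where
$$T_i=\frac{(2a)!\,\lambda^{2i}f^{2a-2i}}{(2a-2i)!\,2^i\,i!},\qquad U_i=\frac{(2a)!\,\lambda^{2i+1}f^{2a-2i-1}}{(2a-2i-1)!\,2^i\,i!}.$$
Note that $T_0=f^{2a}$, that every $T_i$ is nonnegative, and that
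$$U_i^2=\frac{2a-2i}{2a-2i-1}\cdot2(i+1)\,T_iT_{i+1}\le4(i+1)\,T_iT_{i+1}.$$

By the arithmetic-geometric mean inequality and $j\ge16a$,
$$|U_0|\le\frac2{\sqrt j}T_0+\frac{\sqrt j}2T_1,\qquad\sum_{i\ge1}|U_i|\le2\sqrt a\,T_+\le\frac{\sqrt j}2T_+ .$$
Therefore, pointwise,
$$|U|\le Q:=\frac2{\sqrt j}T_0+\sqrt j\,T_+ .$$

Now put
$$h_\pm=\frac{\mathrm{He}_{j-1}(g)}{\sqrt{(j-1)!}}\pm\frac{\mathrm{He}_j(g)}{\sqrt{j!}} .$$
By orthogonality and the three-term recurrence, $h_\pm^2$ equals $2\pm2\sqrt j\,g$ plus Hermite terms of degrees $2$ through $2j$. Hence the polynomial
$$Z=\tfrac14\big[(Q+U)h_+^2+(Q-U)h_-^2\big]$$
is nonnegative, and (9) gives $Z\simeq Q+\sqrt j\,Ug$. Combining this with (10),
$$\ell^{2a}-Z/\sqrt j\ \simeq\ (1-2/j)\,f^{2a}.$$
Since $\mathbb E_cZ\ge0$, we obtain
$$(1-2/j)\,\mathbb E_c\hat\ell^{\,2a}\le(1+A\epsilon_0)\,\mathbb E_c\ell^{2a}.$$

Choose $\epsilon_0=\sigma p_0\delta/(2CA_0)$, with $A_0\le(md\kappa)^{O(m)}$ large enough that $A\epsilon_0\le\epsilon/3$. This is possible because $1/\epsilon\le m$. As $2/j\le\epsilon/3$ and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, part 2 follows. The bounds on $1/\tau$ and $n_0$ follow from Lemma B.3. ∎

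## C Proofs for Section 3.2

In this appendix, $\Pi$ projects onto the span of the linear features in the original coordinates.

*Proof of Proposition 3.2.* Each class satisfies $\mathbb E_c\|x\|^{2m}\le(d+2m)^m$ and $\operatorname{Cov}_c\succeq(1-2/\pi)I$. The balanced marginal is $\mathcal N(0,I)$ for every $u$. If $\cos\vartheta=\|\Pi u\|$ with $\vartheta\in[0,\pi/2]$, the best balanced accuracy obtainable from $\Pi x$ is $1-\vartheta/\pi$, and a linear probe attains it.

On balanced data, $\Pi$ is independent of $u$, so $\mathbb E\|\Pi u\|^2\le k'/d$. Part 1 follows from $1-\vartheta/\pi\le\frac12+\frac12\cos\vartheta$.

For part 2, use targets $\pm1$. The best balanced squared loss from $\Pi x$ is $1-\frac2\pi\cos^2\vartheta$. Theorem 3.1 bounds it by $(1+\epsilon)(1-\frac2\pi)$, so $\sin^2\vartheta\le\epsilon<1$. The rank is therefore exactly one, and the error satisfies $\vartheta/\pi\le\frac12\sin\vartheta\le\sqrt\epsilon/2$. ∎

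*Proof of Proposition 3.3.* Put $\theta=\sqrt{14\epsilon}\le1/2$, and let $\chi$ clip a real number to $[-1,1]$. Draw a uniformly random orthonormal pair $u_1,u_2$. The four classes have densities
$$\phi(x)\big(1\pm\chi(\theta\langle u_i,x\rangle)\big),\qquad i=1,2.$$
Their means are $\pm\theta'u_i$, where $\theta'=\theta\Pr(|\mathcal N(0,1)|\le1/\theta)\ge0.95\,\theta$. Their second moment matrices equal $I$ and their densities are at most $2\phi$, so (1) holds with $\kappa=O(d+m)$.

The balanced marginal is $\mathcal N(0,I)$. Hence the best one-hot squared loss from $\Pi x$ is
$$\frac34-\frac{\theta'^2}8\big(\|\Pi u_1\|^2+\|\Pi u_2\|^2\big).\tag{11}$$

Fix the frequencies, and let $\Delta_i$ be the difference between the frequencies of the two classes attached to $u_i$. Then $|\Delta_1|+|\Delta_2|\le1$. Put $\bar u=\Delta_1u_1+\Delta_2u_2$. The pre-training density agrees with the surrogate density $\phi(x)(1+\chi(\theta\langle\bar u,x\rangle))$ wherever both $|\langle u_i,x\rangle|\le1/\theta$. Their total variation distance is therefore at most $2e^{-1/(2\theta^2)}$. For the whole sample it is at most $1/4$.

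Let $u'$ be the normalization of $\Delta_1u_2-\Delta_2u_1$, or $u_1$ if $\bar u=0$. Given $\bar u$, the vector $u'$ is uniform on the unit sphere of $\bar u^\perp$, and it is independent of a surrogate sample. Under the surrogate, $\mathbb E\|\Pi u'\|^2\le1/8$, so $\Pr(\|\Pi u'\|^2>1/2)\le1/4$.

Under the true distribution, we thus have $\|\Pi u'\|^2\le1/2$ with probability at least $1/2$. On that event, (11) exceeds its value at $\Pi=I$ by at least $\theta'^2/16>\frac34\epsilon$. The value at $\Pi=I$ is below $3/4$, which proves the claim. ∎
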